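\documentclass[letterpaper,11pt,onecolumn]{IEEEtran}
\usepackage[margin=1.02in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\pr}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\begin{document}
\title{Constant-Factor Network Design through Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how cheap a network can be built on $n$ objects of a hidden metric space, when the only source of information is an oracle that says which of two objects is closer to a third. We show that for a wide class of problems, never seeing a distance costs only a constant factor, whatever the dimension, growth or disorder of the space. The class consists of the problems whose optimum is captured, up to a constant, by laminar packings of cuts with subadditive requirements. It includes Steiner forest, survivable network design, every other problem defined by a proper cut function, transportation, multicommodity rent-or-buy and single-sink buy-at-bulk. For each of them, $O(n^2\log n)$ questions suffice to draw a solution whose expected cost is $O(1)$ times the optimum in every metric that agrees with the answers. The core of the proof is a splitting theorem: if several metrics induce the same ranks, a laminar packing for their sum can be divided among them at a constant loss. We also show that the phenomenon has a limit. For multicommodity buy-at-bulk, any algorithm that uses only comparisons loses a factor $\Omega(\sqrt{\log n/\log\log n})$. Our bounds concern questions and solution quality; the computation is not claimed to be polynomial.
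\end{abstract}

\section{Introduction}
Suppose that we must link up a collection of objects, and that a link is cheap when its two ends are similar. Suppose also that similarity is judged by people. They can tell us that A resembles B more than it resembles C, but they cannot tell us by how much. Tschopp and Diggavi \cite{TD} model such users by a similarity oracle and show how to search a database with it. Their guarantees depend on how homogeneous the hidden space is. They ask what can be done when no characterization of the space is known, and they suggest that techniques for metric spaces should carry over to the setting of comparisons.

Behind this lies a basic question: how much of the usable information in a metric is contained in its comparisons? All that the oracle can reveal is one sorted list per object. Very different metrics produce the same lists. A tight cluster can be shrunk at will, and adding the same large number to all distances makes the space almost uniform. Two links with no common endpoint cannot be compared directly. A solution chosen from the lists must therefore be good for all of these metrics at once.

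Network design is a demanding test, because its algorithms depend heavily on arithmetic. The primal-dual method grows moats around groups of objects and buys a link when the widths of the moats it crosses add up to its length \cite{AKR,GW}. Iterated rounding solves a linear program whose coefficients are the distances \cite{Jain}. We prove that the guarantees of these methods can nevertheless be matched, up to a constant, from the lists alone. We assume that the hidden space is a metric space, and nothing else about it.

Section \ref{sec:def} defines the model and Section \ref{sec:ctb} states the results. Section \ref{sec:up} gives the algorithm and the steps of its analysis, and Section \ref{sec:low} gives the lower bounds. The longer proofs are in the appendix.

\subsection{Relationship to published works}
Search with a similarity oracle was studied in \cite{GLS,LZ,TD,HGL}, under bounds on the disorder or the growth of the space. The loss caused by knowing only rankings is called \emph{distortion} in social choice \cite{ABP}; it is unrelated to the rank distortion of \cite{TD}. Constant distortion is known for many \emph{maximization} problems on graphs \cite{AS,AA}. Minimization can behave differently. When agents rank items and nothing else is known, minimum-cost matching has distortion $\Omega(\log n)$ \cite{ACR}.

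The closest work is that of Ghassemi, Seddighin and Seddighin \cite{GSS}, who use the same information as we do. For the minimum spanning tree they obtain distortion $O(\log\log n)$ in general, and a constant in spaces of bounded doubling dimension. Spanning trees are also studied in this model, together with minimum and maximum cuts, in \cite{OGO}. Spanning trees and matchings are the simplest instances of our theorem, but its purpose is the general case. We know of no earlier constant bound for Steiner forest, general survivable network design, multicommodity rent-or-buy or single-sink buy-at-bulk. Goel and Post \cite{GP} solve a complementary problem, in which distances are known and the economies of scale are not.

Our proof borrows from several sources. The splitting theorem is modeled on the $K$-divisibility theorem of Brudnyi and Krugljak \cite{BK}, which treats the analogous question for real functions when the metrics are concave transforms of a single metric. Metrics with the same ranks need not be of that form, and the pieces we produce must be sets. The auxiliary metric of Lemma \ref{lem:rho} is built like a visual metric on the boundary of a hyperbolic space \cite{BS}, using Frink's lemma \cite{Frink}. Lemma \ref{lem:layers} adapts McShane's formula \cite{McShane} to laminar families. The hash function starts from consistent sampling \cite{Broder,KT}. Of our two lower bounds, the first uses high girth, in the spirit of \cite{Andrews}. The second adapts the hypercube examples for Lipschitz extension and vertex sparsification \cite{JL,CLLM,MM}.

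\section{Definitions and Problem Statement}
\label{sec:def}
Let $X$ be a set of $n\ge2$ objects with a hidden metric. Given $x,u,v\in X$, the oracle returns the one of $u,v$ that is closer to $x$, with ties broken by a fixed order for each $x$. By sorting, $O(n^2\log n)$ questions give the \emph{rank} $r_x(u)$ of every object $u$ in the list of every object $x$, where $r_x(x)=0$. The ranks form the \emph{rank matrix} $\cR$.

\begin{definition}
A pseudometric $d$ on $X$ is \emph{consistent} with $\cR$ if $r_x(u)<r_x(v)$ implies $d(x,u)\le d(x,v)$.
\end{definition}
The consistent pseudometrics form a polyhedral cone. It always contains the \emph{uniform metric}, in which all distances are $1$.

\begin{definition}
A \emph{design problem} is a finite nonempty set $\cF$ of solutions. A solution $F$ assigns a number $F_{uv}\ge0$ to each pair of objects and costs $d(F)=\sum_{uv}F_{uv}\,d(u,v)$. We write $\OPT(d)=\min_{F\in\cF}d(F)$. A distribution on $\cF$ has \emph{distortion} at most $\alpha$ if $\E[d(F)]\le\alpha\,\OPT(d)$ for every $d$ consistent with $\cR$.
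\end{definition}
The algorithm knows $\cF$ and $\cR$, and its goal is a distribution of small distortion. The class of problems we treat is described by the following lower bounds on $\OPT$.

\begin{definition}
A \emph{requirement} is a function $g:2^X\to[0,\infty)$ with $g(\emptyset)=g(X)=0$ that is subadditive:
\[
g(A\cup B)\le g(A)+g(B)\qquad\text{for disjoint }A,B.
\]
A \emph{packing} for $d$ assigns weights $\mu_S\ge0$ to the nonempty proper subsets of $X$ so that, for all $u,v$, the sets containing exactly one of $u,v$ have total weight at most $d(u,v)$. Its \emph{value} is $\sum_S\mu_Sg(S)$. It is \emph{laminar} if any two sets of positive weight are nested or disjoint. We write $P_g(d)$ for the largest value of a packing and $L_g(d)$ for the largest value of a laminar packing.
\end{definition}
The moats of a primal-dual algorithm form a laminar packing. Let $F(\partial S)$ be the sum of $F_{uv}$ over $u\in S$, $v\notin S$. If $F(\partial S)\ge g(S)$ for all $S$, then $d(F)\ge P_g(d)$.

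\begin{definition}
\label{def:cert}
A design problem is \emph{$\beta$-certified} if there are requirements $g_1,\dots,g_m$ such that, for every metric $d$ on $X$,
\[
\sum_i P_{g_i}(d)\;\le\;\OPT(d)\;\le\;\beta\sum_i L_{g_i}(d).
\]
\end{definition}
This definition does not mention ranks. It is the kind of statement that the analysis of an approximation algorithm with known distances provides.

We consider three families of problems.
\begin{itemize}
\item \emph{Proper cut problems.} An integer-valued requirement $g$ is \emph{proper} if $g(S)=g(X\setminus S)$ and $g(A\cup B)\le\max\{g(A),g(B)\}$ for disjoint $A,B$. A solution is a multigraph $F$ with $F(\partial S)\ge g(S)$ for all $S$ and multiplicities at most $\max g$. In \emph{survivable network design}, each pair $u,v$ asks for $c_{uv}$ edge-disjoint paths and $g(S)=\max_{u\in S,v\notin S}c_{uv}$. \emph{Steiner forest} is the case $c_{uv}\in\{0,1\}$. See \cite{GW} for further examples.
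\item \emph{Transportation.} The objects have integer supplies $b(v)$ that sum to zero. A solution is an integer plan that moves the surpluses to the deficits.
\item \emph{Buy-at-bulk.} Each pair in a list of demands must be joined by a path. A link used by $\ell$ paths has $F_{uv}=f(\ell)$, where $f$ is concave and nondecreasing with $f(0)=0$. \emph{Rent-or-buy} is the case $f(\ell)=\min\{\ell,M\}$, with $M\ge1$. The problem is \emph{single-sink} if all demands share an endpoint, and \emph{multicommodity} in general.
\end{itemize}
Throughout, $A\lesssim B$ means that $A\le cB$ for an absolute constant $c$.

\section{Contributions}
\label{sec:ctb}
Our main result converts any certificate of the above kind into an algorithm that uses only comparisons.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. For every hidden metric space and every $\beta$-certified design problem, a randomized algorithm that asks $O(n^2\log n)$ questions achieves distortion at most $C\beta$.
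\end{theorem}

The questions do not depend on the problem, so a single learning phase serves all problems on $X$.

\begin{corollary}
\label{cor:apps}
In every metric space, distortion $O(1)$ is achievable for:
\begin{enumerate}
\item all proper cut problems, including Steiner forest and survivable network design;
\item transportation;
\item multicommodity rent-or-buy;
\item single-sink buy-at-bulk.
\end{enumerate}
The constant is independent of $n$, the requirements, the demands and $f$.
\end{corollary}
The proof is in Appendix \ref{apx:apps}. Theorem \ref{thm:main} rests on the following property of metrics that share their ranks.

\begin{theorem}[Splitting]
\label{thm:split}
If the metrics $d_1,\dots,d_K$ are consistent with the same rank matrix, then for every requirement $g$,
\[
L_g(d_1+\dots+d_K)\;\le\;C\sum_{k=1}^K P_g(d_k),
\]
where $C$ is an absolute constant.
\end{theorem}

Items 3 and 4 of the corollary have a natural common generalization. For that problem, distances carry information that ranks do not.

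\begin{theorem}
\label{thm:bab}
For infinitely many $n$, there are a rank matrix and an instance of multicommodity buy-at-bulk on $n$ objects for which every distribution has distortion $\Omega(\sqrt{\log n/\log\log n})$.
\end{theorem}
In Section \ref{sec:low} we also show that neither subadditivity nor laminarity can be dropped from Theorem \ref{thm:main}.

\section{Designing with Unknown Distances}
\label{sec:up}

\subsection{The algorithm}
The algorithm has three steps.
\begin{enumerate}
\item Sort $X$ with respect to each object, to obtain $\cR$.
\item List a finite set $\mathcal G$ of generators of the cone of consistent pseudometrics. By linear programming, find the least $\alpha$ and a distribution $\pi$ on $\cF$ such that $\sum_F\pi_F\,d(F)\le\alpha\,\OPT(d)$ for all $d\in\mathcal G$.
\item Return a solution drawn from $\pi$.
\end{enumerate}
Since $\OPT(d)+\OPT(d')\le\OPT(d+d')$, the inequality of step 2 extends to the whole cone, so $\pi$ has distortion at most $\alpha$. The difficulty is to show that the program is feasible with a small $\alpha$.

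\begin{lemma}
\label{lem:game}
A distribution of distortion at most $\alpha$ exists if and only if
\begin{equation}
\label{eq:add}
\OPT(d_1+\dots+d_K)\le\alpha\sum_k\OPT(d_k)
\end{equation}
for every finite family of consistent metrics.
\end{lemma}
\begin{proof}
Given such a distribution, the left side is at most $\sum_k\E[d_k(F)]$, and \eqref{eq:add} follows. Suppose there is none. Apply the minimax theorem to the matrix with entries $d(F)-\alpha\,\OPT(d)$, for $F\in\cF$ and $d\in\mathcal G$. It gives nonnegative multiples $d_k$ of the generators with $\sum_kd_k(F)>\alpha\sum_k\OPT(d_k)$ for all $F$. Adding a small multiple of the uniform metric to each $d_k$ makes it a metric and keeps the strict inequality. So \eqref{eq:add} fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Definition \ref{def:cert} and Theorem \ref{thm:split},
\[
\OPT\Big(\sum_kd_k\Big)\le\beta\sum_iL_{g_i}\Big(\sum_kd_k\Big)\le C\beta\sum_k\sum_iP_{g_i}(d_k)\le C\beta\sum_k\OPT(d_k).
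\]
Now apply Lemma \ref{lem:game}.
\end{proof}

It remains to prove Theorem \ref{thm:split}. For the rest of this section, fix consistent metrics $d_1,\dots,d_K$ and a laminar packing $\mu$ for their sum. We will cut each set of $\mu$ into pieces and give each piece to one of the metrics. By subadditivity, no value is lost. The task is to ensure that the pieces given to $d_k$ form a packing for $Cd_k$.

\subsection{A common scale}
The metrics $d_k$ may disagree about all ratios of distances. Our first step is to find one metric whose large ratios bound those of all the others. This is the only place where the ranks are used (proof in Appendix \ref{apx:rho}).

\begin{lemma}
\label{lem:rho}
There is a metric $\rho$ on $X$ such that, for all $k$ and all $x,y,z$ with $x\ne y$,
\[
\frac{d_k(x,z)}{d_k(x,y)}\le32\max\Big\{1,\frac{\rho(x,z)}{\rho(x,y)}\Big\}.
\]
\end{lemma}

We use $\rho$ to measure scale. For $s\ge0$, and with $D_{uv}(x)=\max\{\rho(x,u),\rho(x,v)\}$, define
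\[
\omega_k(x,s)=\max_{u\ne v}\frac{d_k(u,v)}{\max\{s,\,(s+D_{uv}(x))/2\}},\qquad\varphi_k(x,s)=s\,\omega_k(x,s).
\]
Informally, $\varphi_k(x,s)$ is the $d_k$-length of a link of $\rho$-length $s$ near $x$, and $\omega_k(x,s)$ is its price per unit of $\rho$-length (proof of the next lemma in Appendix \ref{apx:env}).

\begin{lemma}
\label{lem:env}
The functions $\omega_k$ and $\varphi_k$ have the following properties.
\begin{enumerate}
\item[(a)] Both are continuous in $s$. The function $\omega_k(x,\cdot)$ is positive and decreases to $0$. The function $\varphi_k(x,\cdot)$ is nondecreasing, and $\varphi_k(x,0)=0$.
\item[(b)] If $s'\ge s+\rho(x,y)$, then $\omega_k(y,s')\le\omega_k(x,s)$ and $\varphi_k(y,s')\ge\varphi_k(x,s)$.
\item[(c)] $d_k(x,y)\le\varphi_k(x,\rho(x,y))\le128\,d_k(x,y)$.
\item[(d)] Let $\delta=\rho(x,y)$, $s>2\delta$ and $|s'-s|\le\delta$. Then the ratios $\varphi_k(y,s')/\varphi_k(x,s)$ and $\omega_k(y,s')/\omega_k(x,s)$ lie between $e^{-6\delta/s}$ and $e^{6\delta/s}$.
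\end{enumerate}
\end{lemma}

Put $\omega=\sum_k\omega_k$ and $\varphi=\sum_k\varphi_k$. For $j\in\mathbb Z$, define
\[
\lambda_j=4^{-j},\qquad h_j(x)=\min\{s\ge0:\omega(x,s)\le\lambda_j\},\qquad a_j(x)=\varphi(x,h_j(x)).
\]
Both $h_j(x)$ and $a_j(x)$ are nondecreasing in $j$, and they vanish for all sufficiently negative $j$. If $h_j(x)>0$, then $\omega(x,h_j(x))=\lambda_j$. Hence $a_j(x)=\lambda_jh_j(x)$ always. By (b),
\begin{equation}
\label{eq:hlip}
|h_j(x)-h_j(y)|\le\rho(x,y).
\end{equation}

\subsection{Layer decomposition}
Let $\Gamma(x,z)$ be the total weight of the sets that contain both $x$ and $z$. To each set $S$ of positive weight, attach the interval
\[
T_S=\Big(\sum_{S'\supsetneq S}\mu_{S'},\ \sum_{S'\supseteq S}\mu_{S'}\Big],
\]
which has length $\mu_S$. By laminarity, the intervals $T_S$ with $x,z\in S$ partition $(0,\Gamma(x,z)]$. This includes the case $z=x$. Define
\[
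u_j(x)=\min_{z\in X}\big\{\Gamma(x,z)+\lambda_j\rho(x,z)\big\},\qquad I_j(x)=\big(u_j(x),u_{j-1}(x)\big].
\]
We call $I_j(x)$ the $j$th \emph{layer} at $x$, and write $m_j(x)$ for its length. The next lemma bounds the thickness of the layers and the speed at which they move with $x$ (proof in Appendix \ref{apx:layers}).

\begin{lemma}
\label{lem:layers}
The layers at $x$ partition $(0,\Gamma(x,x)]$. Moreover:
\begin{enumerate}
\item[(a)] $\sum_{i\le j}m_i(x)\le a_j(x)$. In particular, $I_j(x)$ is empty if $h_j(x)=0$.
\item[(b)] The set of $t\in I_j(x)$ such that $t\notin I_j(y)$ or $t>\Gamma(x,y)$ has measure at most $9\lambda_j\rho(x,y)$.
\end{enumerate}
\end{lemma}

\subsection{Scale-sensitive hashing}
We divide layer $j$ among the metrics with a random hash function $\kappa_j$. It gives a label in $\{1,\dots,K\}$ to every $x$ with $h_j(x)>0$.

The natural choice is to use label $k$ with probability $\varphi_k/\varphi$, evaluated at scale $h_j(x)$. This can overcharge $d_k$ by an unbounded factor, namely when $\omega_k$ or $\varphi_k$ stays nearly constant across many layers. We make one correction for each case. The first is the factor
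\[
\chi_{jk}(x)=\max\Big\{0,\ 1-\frac{2\,\omega_k(x,h_{j+1}(x))}{\omega_k(x,h_j(x))}\Big\},
\]
which vanishes unless $\omega_k$ halves at this layer. The second is to draw two candidates and keep the one that belongs to the larger scale.

Formally, give $Z=\{1,\dots,K\}\times(0,\infty)\times(0,1)$ the product of counting measure and Lebesgue measure, and let
\[
\Omega_j(x)=\big\{(k,\theta,\eta)\in Z:\ \theta\le\varphi_k(x,h_j(x)),\ \eta\le\chi_{jk}(x)\big\}.
\]
The measure of this region satisfies
\begin{equation}
\label{eq:area}
a_j(x)\ \ge\ |\Omega_j(x)|\ \ge\ h_j(x)(\lambda_j-2\lambda_{j+1})=a_j(x)/2.
\end{equation}
The hash function is defined as follows.
\begin{enumerate}
\item Let points of $Z$ arrive over time according to two independent Poisson processes of unit intensity. The processes are shared by all objects.
\item From each process, $x$ takes as a \emph{ticket} the first point that falls in $\Omega_j(x)$.
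\item A ticket $(k,\theta,\eta)$ has \emph{label} $k$. Its \emph{position} at $x$ is $\min\{s:\varphi_k(x,s)\ge\theta\}$.
\item The value $\kappa_j(x)$ is the label of the ticket with the larger position.
\end{enumerate}
Ties have probability zero. The next lemma bounds the total charge to each metric (proof in Appendix \ref{apx:hash}).

\begin{lemma}
\label{lem:hash}
Let $x\ne y$ and $\delta=\rho(x,y)$. For every $k$, each of the sums
\begin{gather*}
\Sigma_1=\sum_{j:\,0<h_j(x)\le2\delta}m_j(x)\,\pr{\kappa_j(x)=k},\qquad
\Sigma_2=\sum_{j:\,h_j(x)>2\delta}\lambda_j\delta\,\pr{\kappa_j(x)=k},\\
\Sigma_3=\sum_{j:\,h_j(x)>2\delta}m_j(x)\,\pr{\kappa_j(x)=k\ne\kappa_j(y)}
\end{gather*}
is $\lesssim\varphi_k(x,\delta)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:split}]
For a set $S$ of positive weight and $t\in T_S$, define the pieces
\[
B(S,t,j,k)=\{x\in S:\ t\in I_j(x),\ \kappa_j(x)=k\}.
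\]
By Lemma \ref{lem:layers}, they partition $S$ as $j$ and $k$ vary. For a nonempty set $B$, let
\[
\mu^k_B=\sum_S\int_{T_S}\sum_j\pr{B(S,t,j,k)=B}\,dt .
\]
Subadditivity gives $\sum_k\sum_B\mu^k_Bg(B)\ge\sum_S\mu_Sg(S)$.

Fix $k$ and $x\ne y$. For each $t\in(0,\Gamma(x,x)]$ there is exactly one pair $(S,j)$ with $x\in S$ and $t\in T_S\cap I_j(x)$. The piece $B(S,t,j,k)$ contains $x$ only if $\kappa_j(x)=k$. It then omits $y$ only if $t>\Gamma(x,y)$, or $t\notin I_j(y)$, or $\kappa_j(y)\ne k$. By Lemmas \ref{lem:layers}(b), \ref{lem:hash} and \ref{lem:env}(c),
\[
\sum_{B:\,x\in B,\ y\notin B}\mu^k_B\ \le\ \Sigma_1+9\Sigma_2+\Sigma_3\ \lesssim\ d_k(x,y).
\]
The same bound holds with $x$ and $y$ exchanged. So $\mu^k/C$ is a packing for $d_k$, for an absolute constant $C$, and the value of $\mu$ is at most $C\sum_kP_g(d_k)$.
\end{proof}

\section{Lower Bounds}
\label{sec:low}
The uniform metric is consistent with every rank matrix. A solution of small distortion must therefore be economical in the number of links it uses, as well as in their length. For multicommodity buy-at-bulk these two aims conflict. In a graph of high girth, many demands can share short links, but then every route has many hops. Routes with few hops need long links, and few demands can use the same long link without a large detour. Appendix \ref{apx:bab} turns this into a proof of Theorem \ref{thm:bab}.

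Subadditivity cannot be dropped from Theorem \ref{thm:main}. Take two pairs of mutual nearest neighbors, $a,a'$ and $b,b'$, and ask for one link leaving $\{a,b\}$. Let $g$ be $1$ on this set and $0$ elsewhere. Then $\OPT=P_g=L_g$. The ranks are consistent with $d(a,a')=0$ and all other distances $1$, and also with $d(b,b')=0$ and all other distances $1$. No link is free in both cases, so the distortion is infinite.

Laminarity cannot be dropped either (proof in Appendix \ref{apx:cube}).

\begin{theorem}
\label{thm:cube}
For $n=2^m$, there are a rank matrix, a requirement $g$ and a design problem with $\OPT=P_g$ for which every distribution has distortion at least $m^{1/4}/6$.
\end{theorem}

\section{Conclusions}
We studied how much is lost when a network is designed from comparisons in place of distances. If the optimum is captured by laminar packings with subadditive requirements, the loss is a constant in every metric space. Beyond this class it can be unbounded, already for multicommodity buy-at-bulk. Thus the homogeneity assumptions of \cite{TD} help to save questions, but for these problems they are not needed to make the answers sufficient.

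Our algorithm is randomized, it solves a linear program of exponential size, and its constant is large. We leave open whether Corollary \ref{cor:apps} can be achieved in full by deterministic or polynomial-time algorithms.

\appendix

\subsection{Proof of Lemma \ref{lem:rho}}
\label{apx:rho}
\begin{proof}
Choose $N\ge1$ so that, in every $d_k$, the largest distance is at most $2^N$ times the smallest. Build a directed graph on the unordered pairs of distinct objects. For distinct $x,a,z$ with $r_x(a)<r_x(z)$:
\begin{itemize}
\item add \emph{short} arcs, of length $1$, from $xz$ to $xa$ and from $xz$ to $az$;
\item if $r_x(z)=r_x(a)+1$, add a \emph{long} arc, of length $N$, from $xa$ to $xz$.
\end{itemize}
Let $e_*$ consist of some object and the last object in its list. Then $\diam X\le2d(e_*)$ for every consistent $d$. From any pair $xy$, long arcs lead to the pair $xz$ with $z$ last in the list of $x$. From there, at most two short arcs lead to any pair. So the length $\ell(e)$ of a shortest path from $e$ to $e_*$ is finite.

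Put $w(e)=2^{-\ell(e)}$ and $w(xx)=0$. The short arcs give
\begin{equation}
\label{eq:w}
w(xa)\le2w(xz)\quad\text{and}\quad w(az)\le2w(xz)\qquad\text{whenever }r_x(a)\le r_x(z).
\end{equation}
In particular, $w(az)\le2\max\{w(xa),w(xz)\}$ for all $a,x,z$. Frink's lemma \cite{Frink} states that for a symmetric function $w$ with this property, the shortest path metric $\rho$ with edge lengths $w$ satisfies $w/4\le\rho\le w$.

Fix $d=d_k$ and $x,y,z$. If $r_x(z)\le r_x(y)$, then $d(x,z)\le d(x,y)$ and we are done. Otherwise let $xy=e_0,e_1,\dots,e_p=e_*$ be a shortest path, and put $V_i=e_0\cup\dots\cup e_i$ and $t_i=w(e_i)/w(e_0)$. A short arc doubles $t_i$. It at most doubles the $d$-diameter of $V_i$, because the object it introduces is within $d(e_i)$ of an end of $e_i$. A long arc multiplies $t_i$ by $2^N$ and the diameter by at most $2^N$. Hence
\[
\diam V_i\le t_i\,d(x,y)\qquad\text{for all }i.
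\]

Let $\tau=4w(xz)/w(xy)$. We claim that $d(x,z)\le2\tau\,d(x,y)$. Let $i$ be the last index such that all of $V_i$ precedes $z$ in the list of $x$. Two applications of \eqref{eq:w} give $w(e_i)\le4w(xz)$, so $t_i\le\tau$. If $i=p$, the claim follows from $d(x,z)\le2d(e_*)$. Otherwise $e_{i+1}$ contains an object $c$ with $r_x(c)\ge r_x(z)$, and so
\[
d(x,z)\le d(x,c)\le t_{i+1}\,d(x,y).
\]
If the arc from $e_i$ to $e_{i+1}$ is short, then $t_{i+1}\le2\tau$. If it is long, it goes from $ab$ to $ac$ with $r_a(c)=r_a(b)+1$, and there are two cases.
\begin{itemize}
\item If $r_a(z)\ge r_a(c)$, then \eqref{eq:w} gives $w(ac)\le2w(az)\le4w(xz)$, so $t_{i+1}\le\tau$.
\item If $r_a(z)\le r_a(b)$, then $d(x,z)\le d(x,a)+d(a,b)\le2\,\diam V_i\le2\tau\,d(x,y)$.
\end{itemize}
This proves the claim. The lemma follows since $\tau\le16\rho(x,z)/\rho(x,y)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:env}}
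\label{apx:env}
\begin{proof}
Write $D=D_{uv}(x)$, which is positive. The terms in the maxima defining $\omega_k(x,s)$ and $\varphi_k(x,s)$ are
\[
d_k(u,v)\min\Big\{\frac1s,\frac2{s+D}\Big\}\qquad\text{and}\qquad d_k(u,v)\min\Big\{1,\frac{2s}{s+D}\Big\}.
\]
This gives (a). For the other parts let $\delta=\rho(x,y)$.

For (b), let $D'=D_{uv}(y)$, so that $|D'-D|\le\delta$. Then $s'\ge s$ and $s'+D'\ge s+D$, which proves the statement about $\omega_k$. If $s\ge D$, then $s'\ge D'$. If $0<s<D$, then $D'/s'\le(D+\delta)/(s+\delta)\le D/s$. In both cases the term of $\varphi_k$ does not decrease, and the case $s=0$ is trivial.

For (c), we may assume $x\ne y$. The lower bound is the term $\{u,v\}=\{x,y\}$. By Lemma \ref{lem:rho},
\[
d_k(u,v)\le d_k(x,u)+d_k(x,v)\le64\max\{1,D/\delta\}\,d_k(x,y).
\]
Multiplying by $\min\{1,2\delta/(\delta+D)\}$ gives the upper bound.

For (d), parts (a) and (b) give $\varphi_k(y,s')\le\varphi_k(x,s+2\delta)\le(1+2\delta/s)\varphi_k(x,s)$. Since $s'\ge s/2$, the symmetric argument gives $\varphi_k(x,s)\le(1+4\delta/s)\varphi_k(y,s')$. Finally, $s/s'$ and $s'/s$ are both at most $1+2\delta/s$.
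\end{proof}

\subsection{Proof of Lemma \ref{lem:layers}}
\label{apx:layers}
\begin{proof}
The sequence $u_j(x)$ is nonincreasing in $j$, and $u_j(x)\le\Gamma(x,x)$. The sets of positive weight that contain $x$ form a chain of proper subsets of $X$. So $\Gamma(x,z)=0$ for some $z$, and $u_j(x)\to0$ as $j\to\infty$.

The packing constraint and Lemma \ref{lem:env}(c) give $\Gamma(x,x)-\Gamma(x,z)\le\sum_kd_k(x,z)\le\varphi(x,\rho(x,z))$. Therefore
\[
\Gamma(x,x)-u_j(x)\le\sup_{s\ge0}\{\varphi(x,s)-\lambda_js\}\le a_j(x),
\]
because the expression in braces is at most $0$ for $s\ge h_j(x)$ and at most $a_j(x)$ for $s\le h_j(x)$. In particular, $u_j(x)=\Gamma(x,x)$ for all sufficiently negative $j$. This proves the partition statement and (a).

For (b), let $\delta=\rho(x,y)$ and let $z$ attain the minimum in $u_j(x)$. Laminarity implies
\[
\min\{\Gamma(y,x),\Gamma(y,z)\}\le\Gamma(x,z).
\]
Both $\rho(y,x)$ and $\rho(y,z)$ are at most $\rho(x,z)+\delta$. Using $x$ or $z$ in the minimum for $u_j(y)$, we get $u_j(y)\le u_j(x)+\lambda_j\delta$. The same holds with $x$ and $y$ exchanged. So $I_j(x)\setminus I_j(y)$ has measure at most $(\lambda_j+\lambda_{j-1})\delta=5\lambda_j\delta$. Also $u_{j-1}(x)\le\Gamma(x,y)+4\lambda_j\delta$, so the part of $I_j(x)$ above $\Gamma(x,y)$ has measure at most $4\lambda_j\delta$.
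\end{proof}

\subsection{Proof of Lemma \ref{lem:hash}}
\label{apx:hash}
\begin{proof}
We omit the argument $x$ from $h_j$, $a_j$, $m_j$, $\omega_k$, $\varphi_k$ and $\varphi$. We write $d\varphi_k$ and $d\varphi$ for the Stieltjes measures in the variable $s$; they have no atoms. Call $j$ \emph{active} if $h_j>0$ and $\chi_{jk}(x)>0$. For other $j$, the label $k$ is not used at $x$, so only active indices contribute.

We first note that, for every $a>0$,
\begin{equation}
\label{eq:abel}
\sum_{j:\,a_j\ge a}\frac{m_j}{a_j^2}\le\frac4a .
\end{equation}
Indeed, by Lemma \ref{lem:layers}(a), the indices with $2^ia\le a_j<2^{i+1}a$ have $\sum m_j\le2^{i+1}a$. They contribute at most $2^{1-i}/a$, and we sum over $i\ge0$.

\emph{The law of a ticket.} A ticket is uniform on $\Omega_j(x)$, and its position lies in $(0,h_j]$. By \eqref{eq:area}, for every interval $J\subseteq(0,h_j]$,
\begin{equation}
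\label{eq:law}
\pr{\text{label }k\text{ and position in }J}\le\frac2{a_j}\int_Jd\varphi_k,\qquad
\pr{\text{position in }J}\le\frac2{a_j}\int_Jd\varphi .
\end{equation}
Put $p_j=\varphi_k(h_j)/a_j=\omega_k(h_j)/\lambda_j$. Either of the two independent tickets may win, so
\begin{equation}
\label{eq:marg}
\pr{\kappa_j(x)=k}\le4p_j\qquad\text{and}\qquad\pr{\kappa_j(x)=k}\le\frac8{a_j^2}\int_0^{h_j}\varphi(s)\,d\varphi_k(s).
\end{equation}

\emph{The sum $\Sigma_1$.} If $h_j\ge s$, then $a_j\ge\varphi(s)$. The second bound in \eqref{eq:marg}, together with \eqref{eq:abel}, gives
\[
\Sigma_1\le8\int_0^{2\delta}\varphi(s)\sum_{j:\,h_j\ge s}\frac{m_j}{a_j^2}\,d\varphi_k(s)\le32\,\varphi_k(2\delta)\le64\,\varphi_k(\delta).
\]

\emph{The sum $\Sigma_2$.} Let $j_1<j_2<\cdots$ be the active indices with $h_j>2\delta$. By the definition of $\chi_{jk}$, we have $\omega_k(h_{j_{i+1}})\le\omega_k(h_{j_i+1})<\omega_k(h_{j_i})/2$. Hence
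\begin{equation}
\label{eq:geo}
\omega_k(h_{j_i})\le2^{1-i}\omega_k(\delta).
\end{equation}
The first bound in \eqref{eq:marg} gives $\Sigma_2\le4\delta\sum_i\omega_k(h_{j_i})\le8\varphi_k(\delta)$.

\emph{Stability of a ticket.} Let $h_j>2\delta$. By \eqref{eq:hlip}, $h_j(y)>0$, and Lemma \ref{lem:env}(d) applies at both of the scales $h_j$ and $h_{j+1}$. Consider any label $l$. When $x$ is replaced by $y$, the quantity $\varphi_l(x,h_j(x))$ changes by a relative amount $O(\delta/h_j)$, and $\chi_{jl}(x)$ changes by an absolute amount $O(\delta/h_j)$. So the part of the symmetric difference of $\Omega_j(x)$ and $\Omega_j(y)$ with label $l$ has measure $\lesssim\varphi_l(h_j)\delta/h_j$. The whole symmetric difference has measure $\lesssim a_j\delta/h_j$.

One Poisson process gives different tickets to $x$ and $y$ in only two ways. Either the ticket of $x$ lies outside $\Omega_j(y)$, or an earlier point fell in $\Omega_j(y)\setminus\Omega_j(x)$. The second event has probability at most $|\Omega_j(y)\setminus\Omega_j(x)|/|\Omega_j(x)|$, and it is independent of the location of the ticket of $x$. By \eqref{eq:area},
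\begin{equation}
\label{eq:stab}
\pr{\text{tickets differ}}\lesssim\frac\delta{h_j},\qquad
\pr{\text{tickets differ and that of }x\text{ has label }k}\lesssim\frac{p_j\delta}{h_j}.
\end{equation}

\emph{The sum $\Sigma_3$.} Suppose that $\kappa_j(x)=k\ne\kappa_j(y)$. Then one ticket of $x$ has label $k$. By \eqref{eq:law}, \eqref{eq:stab} and the independence of the two processes, the probability that this happens and that $x$ and $y$ do not share both tickets is $\lesssim p_j\delta/h_j$.

If they share both tickets, the winner changes between $x$ and $y$. By Lemma \ref{lem:env}(b), the position of a given ticket changes by at most $\delta$. So if the loser at $x$ has position $s$, the winner at $x$ has position in $[s,s+2\delta]$. Since $\omega_k$ is decreasing,
\[
\varphi_k(s+2\delta)-\varphi_k(s)\le2\delta\,\omega_k(s+2\delta).
\]
With \eqref{eq:law}, we obtain
\[
\pr{\kappa_j(x)=k\ne\kappa_j(y)}\lesssim\frac{p_j\delta}{h_j}+\frac\delta{a_j^2}\int_0^{h_j}\omega_k(s+2\delta)\,d\varphi(s).
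\]

Multiply by $m_j$ and sum over $j=j_1,j_2,\dots$. Since $m_j\le a_j$, the first term contributes at most $\delta\sum_i\omega_k(h_{j_i})\le2\varphi_k(\delta)$. For the second term, cut the range of integration at $h_{j_1},h_{j_2},\dots$. On the $l$th interval, \eqref{eq:geo} and monotonicity give $\omega_k(s+2\delta)\le2^{2-l}\omega_k(\delta)$, and the interval has $d\varphi$-measure at most $a_{j_l}$. By \eqref{eq:abel}, the second term contributes at most
\[
\delta\,\omega_k(\delta)\sum_{l\ge1}2^{2-l}a_{j_l}\sum_{i\ge l}\frac{m_{j_i}}{a_{j_i}^2}\ \le\ 16\,\varphi_k(\delta).\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:apps}}
\label{apx:apps}
\begin{proof}
We check Definition \ref{def:cert} in each case.

\emph{Proper cut problems} are $2$-certified by $g$. We use two known facts \cite{Jain}. First, a proper function satisfies
\[
g(A)+g(B)\le\max\{g(A\cap B)+g(A\cup B),\ g(A\setminus B)+g(B\setminus A)\}.
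\]
Second, for such a function, $\OPT(d)$ is at most twice the minimum of $d(F)$ over real $F\ge0$ with $F(\partial S)\ge g(S)$ for all $S$. By duality, this minimum is $P_g(d)$.

The usual uncrossing argument shows that $P_g=L_g$. Among optimal packings, take one that minimizes $\sum_S\mu_S|S||X\setminus S|$. Suppose that two sets $A,B$ of positive weight divide $X$ into four nonempty parts. Move a little weight from $A$ and $B$ to the better of the two pairs in the inequality above. The result is an optimal packing with a smaller sum, which is a contradiction. Now replace each set that contains a fixed object by its complement. The packing becomes laminar and keeps its value.

\emph{Transportation} is $1$-certified by $g(S)=|\sum_{v\in S}b(v)|$. Every plan has $F(\partial S)\ge g(S)$, so $P_g\le\OPT$. By Kantorovich duality, $\OPT(d)=\sum_vb(v)\psi(v)$ for some $1$-Lipschitz function $\psi$. The sets $\{\psi>t\}$, weighted by $dt$, form a laminar packing of at least this value.

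\emph{Rent-or-buy} is $10$-certified. We follow the sampling argument of \cite{GKPR}. Let $Q$ contain each demand independently with probability $1/M$, and let $\mathrm{SF}(Q)$ be the optimal cost of a Steiner forest for $Q$. A link of load $\ell$ in an optimal routing is used by $Q$ with probability at most $\min\{1,\ell/M\}$. Hence $M\,\E[\mathrm{SF}(Q)]\le\OPT$.

By \cite{FKLS}, there are Steiner forests $A(Q)$ of cost at most $2\,\mathrm{SF}(Q)$, and shares $\xi(Q,i)\ge0$ with $\sum_{i\in Q}\xi(Q,i)\le\mathrm{SF}(Q)$, with the following property: once $A(Q\setminus\{i\})$ is contracted, the ends of demand $i$ are within distance $3\xi(Q,i)$. Buy $A(Q)$ at $M$ per unit length, and route the other demands on shortest paths in the contracted space. The expected rent of demand $i$ is at most
\[
3\,\E[\xi(Q\cup\{i\},i)]=3M\,\E[\mathbf 1_{i\in Q}\,\xi(Q,i)].
\]
So $\OPT\le5M\,\E[\mathrm{SF}(Q)]$. Let $g_Q$ be the Steiner forest requirement of $Q$. By the first case, the requirements $M\,\pr{Q}\,g_Q$ give $\beta=10$.

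\emph{Single-sink buy-at-bulk} is $O(1)$-certified. On the possible integer loads, $f(\ell)=\sum_Mc_M\min\{\ell,M\}$ with finitely many $c_M\ge0$. Let $\OPT_M$ be the rent-or-buy optimum with parameter $M$. Goel and Post \cite{GP} prove that, for an absolute constant $c$, every single-sink instance has one routing within a factor $c$ of optimal for all such concave functions at once. Hence
\[
\sum_Mc_M\OPT_M\le\OPT\le c\sum_Mc_M\OPT_M,
\]
and the previous case gives $\beta=10c$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bab}}
\label{apx:bab}
\begin{proof}
For infinitely many $n$ there is a connected $3$-regular graph $G$ on $n$ vertices with girth $\gamma=\Omega(\log n)$ \cite{ES}. Let $\cR$ be a rank matrix of its shortest path metric $d_G$. Choose an integer $\alpha=\Omega(\sqrt{\log n/\log\log n})$ such that, with
\[
q=\lceil4\log_2\alpha\rceil\qquad\text{and}\qquad H=24\alpha q,
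\]
we have $25\alpha H<\gamma$. The demands are the $k=3n2^{H-2}$ pairs at distance $H$. Let $f(0)=0$ and $f(\ell)=1+\ell n/k$ for $\ell\ge1$. The cost of a routing is then the total length of the links it uses, plus $n$ times the average length of a route.

In the uniform metric, routing through a star costs at most $3n$. In $d_G$, routing along $G$ costs at most $3nH$. Suppose that some distribution has distortion at most $\alpha$. By averaging, some routing costs at most $6\alpha n$ in the uniform metric and at most $6\alpha nH$ in $d_G$. By Markov's inequality, at least half of its routes have at most $24\alpha$ links and $d_G$-length at most $24\alpha H$. Call these routes good.

Replace each link by a fixed shortest path of $G$. Take a good route, and let $W$ be the path of $H$ edges between its ends. The route and $W$ together use fewer than $\gamma$ edges of $G$, so they form a tree. The route therefore covers $W$, and the path of each of its links meets $W$ in a subpath. One of these subpaths has at least $H/(24\alpha)=q$ edges.

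The links of the routing have total length at most $6\alpha nH$, so their paths contain at most $6\alpha nH$ subpaths with $q$ edges. Each such subpath lies in at most $H2^{H-q}$ paths with $H$ edges. Counting good routes gives
\[
3n2^{H-3}\le6\alpha nH^2\,2^{H-q}.
\]
Hence $\alpha^4\le2^q\le16\alpha H^2=9216\,\alpha^3q^2$, which is false for large $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cube}}
\label{apx:cube}
\begin{proof}
Let $X=\{-1,1\}^m$, let $d_H$ be the Hamming metric and $d_U$ the uniform metric, and let $\cR$ be a rank matrix of $d_H$. For $a\in X$, let $b_a(v)$ be $\langle a,v\rangle$ truncated to $[-\sqrt m,\sqrt m]$. Then
\[
g(S)=\max_a\Big|\sum_{v\in S}b_a(v)\Big|
\]
is a requirement. Let $\cF$ be the set of vertices of the polyhedron $\{F\ge0:F(\partial S)\ge g(S)\text{ for all }S\}$. By duality, $\OPT=P_g$.

A star with capacity $\sqrt m$ on each link lies in the polyhedron, so $\OPT(d_U)\le\sqrt m\,n$. So do the edges of the cube with capacity $1$. To see this, fix $a$ and group the vertices into levels by $\langle a,v\rangle$. Route the supplies $b_a$ downward, spreading the flow evenly over the edges between consecutive levels. Without truncation, every edge would carry exactly $1$. By antisymmetry, truncation can only reduce the total supply above a level, and leaves it nonnegative. So every edge carries at most $1$, and $\OPT(d_H)\le mn/2$.

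Now let $F\in\cF$. Integrating the constraints for the sets $\{v:\langle a,v\rangle>t\}$ over $t$ gives
\[
\sum_vb_a(v)\langle a,v\rangle\le\sum_{uv}F_{uv}\,|\langle a,u-v\rangle|.
\]
For uniform $v$, the variable $Y=|\langle a,v\rangle|/\sqrt m$ has $\E Y^2=1$ and $\E Y^4\le3$. Since $Y\min\{Y,1\}\ge Y^2-Y^4/4$, the left side is at least $mn/4$. For uniform $a$, and with $t=m^{1/4}$,
\[
\E|\langle a,u-v\rangle|\le2\sqrt{d_H(u,v)}\le d_H(u,v)/t+t.
\]
Hence $\OPT(d_H/t+t\,d_U)\ge mn/4$, while $\OPT(d_H/t)+\OPT(t\,d_U)\le\frac32m^{3/4}n$. Lemma \ref{lem:game} gives the claim.
\end{proof}

\end{document}
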